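# A Necessary and Sufficient Mixing Condition for Subsampling Trend-Invariant Statistics of a Gaussian Field Under Infill Asymptotics

Claude

*Autonomous unpublished manuscript*

Resampling theory for spatial data rests on mixing conditions, which lose their meaning when the domain is fixed. This article supplies a replacement for stationary Gaussian fields with continuous covariance, observed at arbitrary sites in $\mathbb R^d$ with independent errors. We study statistics that are unchanged when a polynomial of degree less than $q$ is added to the data. The worst-case variance of their average over small windows is determined, up to constants and a term of the order of the window volume, by one spectral coefficient. Window subsampling is consistent for all designs and all such estimators whose full-data and window versions share a continuous limit law if and only if this coefficient vanishes as the window shrinks. For Matérn-type spectra of smoothness $\nu$, this happens exactly when $\nu\le q$. If the spectrum also oscillates slowly and $q>\nu+d/2$, sums of arbitrary invariant local statistics with bounded fourth moments and nondegenerate variance are asymptotically normal. A block bootstrap is valid for these sums when the summands have nearly equal means. In contrast, the $m$ out of $n$ bootstrap fails already for the exponential model.

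KEY WORDS: Block bootstrap; Fixed-domain asymptotics; Generalized increments; Matérn covariance; Maximal correlation.

## 1. INTRODUCTION

Geostatistical data are commonly described by

$$Y(s_i)=\mu(s_i)+X(s_i)+\varepsilon_i,\qquad s_i\in D. \tag{1}$$

Here $D\subset\mathbb R^d$ is bounded and open, $\mu$ is nonrandom, and $X$ is a centered stationary Gaussian field on $\mathbb R^d$ with covariance $\int e^{i\omega\cdot s}F(d\omega)$. The errors are independent of each other and of $X$. They may have any distributions, and they may vanish. Under infill asymptotics, $D$ stays fixed while the sites become dense.

Two obstacles arise in assessing the error of an estimator in this regime. First, model-based variance formulas must be derived for each estimator and generally require the model to be right. Second, resampling, the usual remedy, is justified by mixing, and observations in a fixed domain never become distant. Some averages even converge to random limits (Lahiri 1996). Liang et al. (2013, sec. 7) drew attention to this second obstacle. They pointed to the lack of an infill counterpart of mixing, and could cite only one result on the validity of the bootstrap.

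Much is now known about the first obstacle. Zhang (2004) identified the estimable Matérn parameter for $d\le3$, and Wang and Loh (2011) proved asymptotic normality of its likelihood estimator. Castruccio (2026a, 2026b) and Simas and Wallin (2026) treat broad classes of power-law spectra. Increment statistics were studied by Chan and Wood (2000), and nonlinear functions of Gaussian vectors of fixed dimension by Arcones (1994) and Bardet and Surgailis (2013).

Work on the second obstacle falls into three groups.

- Subsampling and bootstrap theorems for random fields let the domain grow (Politis and Romano 1994; Sherman and Carlstein 1994; Lahiri 2003; Bera et al. 2025), possibly together with the sampling density (Lahiri and Zhu 2006).
- On a fixed interval, resampling has been justified for special processes and statistics. Loh and Stein (2008), the closest predecessor of this article, treat Gaussian processes on a regular one-dimensional grid. Christensen et al. (2017) and Bennedsen et al. (2019) treat power variations of high-frequency time series.
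- For long-memory time series, Bai and Taqqu (2017) replace mixing by bounds on Gaussian canonical correlations between blocks. We use a related reduction.

We know of no earlier infill theorem for general estimators, designs and covariance functions.

In this article, we give such a theorem for estimators that are invariant to polynomial trends. The role of mixing is played by a coefficient $\alpha_q(b)$. It is the largest fraction of its variance that a contrast supported in a cube of side $b$ can place in a unit ball of frequencies. Under the Politis–Romano assumption of a common limit law, the condition $\alpha_q(b)\to0$ is necessary and sufficient for subsampling to work for all such estimators and designs. For sums of local statistics, under stronger spectral and moment conditions, we prove the limit law as well.

Section 2 defines the method and the coefficient. Section 3 establishes the mixing inequality and evaluates the coefficient for power-law spectra. Section 4 treats subsampling, asymptotic normality and the bootstrap. Section 5 gives examples, including the failure of simple random subsamples, and Section 6 discusses the limits of the theory. Proofs are in the Appendix.

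## 2. WINDOW SUBSAMPLING

A *design* is a finite nonrandom subset of $D$. Random sites independent of the field and the errors can be handled by conditioning. Designs are indexed by $n$ and need not be nested. Until Section 5, $n$ need not equal the number of sites.

For $b>0$, put

$$W_x=x+(0,b)^d,\qquad A_b=\{x:W_x\subset D\},\qquad \operatorname{ave}_x g(x)=|A_b|^{-1}\int_{A_b}g(x)\,dx .$$

We always take $b\le1/4$, and small enough that $|A_b|\ge|D|/2$. Statistics indexed by $x$ are assumed jointly measurable.

Fix an integer $q\ge0$. A statistic is *$q$-invariant* if it is unchanged when the values of a polynomial of degree less than $q$ are added to the data. Variogram estimators are 1-invariant. So are likelihood estimators of covariance parameters in a model with an intercept, and polynomial regressors raise the order.

Let $T_n$ estimate a real parameter $\theta$ from all the data, and let $T_{n,x}$ estimate it from the data in $W_x$, with $b=b_n$. Let $a_n>0$ and $a_{n,x}\ge0$ be normalizing factors, which may be computed from the same data as the respective estimators.

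**Algorithm 1** (Window subsampling)

1. Compute $L_n(t)=\operatorname{ave}_x 1\{a_{n,x}(T_{n,x}-T_n)\le t\}$.
2. Let $c_n(p)$ be the $p$th quantile of $L_n$.
3. Report the interval $[\,T_n-c_n(1-p/2)/a_n,\ T_n-c_n(p/2)/a_n\,]$.

A *contrast* is a finitely supported signed measure $\ell$ that annihilates the polynomials of degree less than $q$ (Matheron 1973). Write $\ell(X)=\int X\,d\ell$ and $\hat\ell(\omega)=\int e^{i\omega\cdot s}\ell(ds)$. The *infill mixing coefficient* is

$$\alpha_q(b)=\sup_{\ell}\ \sup_{\omega_0\in\mathbb R^d}\frac{\int_{|\omega-\omega_0|\le1}|\hat\ell(\omega)|^2F(d\omega)}{\int|\hat\ell(\omega)|^2F(d\omega)}. \tag{2}$$

The first supremum is over contrasts of positive variance supported in $(0,b)^d$, and it is zero if there are none. The coefficient is nondecreasing in $b$. It does not depend on the design, the errors or the estimator.

Below, $c$ and $C$ denote positive constants that may change from line to line.

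## 3. MIXING UNDER INFILL ASYMPTOTICS

### 3.1 Variance of Window Averages

Lemma 1 reduces nonlinear statistics to linear ones. Conditioning on a Gaussian subspace means conditioning on the $\sigma$-field it generates.

**Lemma 1.** *Let $H_1,\dots,H_r$ and $H''$ be closed subspaces of a Gaussian Hilbert space, and let $w_k>0$. Suppose that*

$$\operatorname{var}\Big(E\Big[\sum_kw_kZ_k\,\Big|\,H''\Big]\Big)\le\Lambda\sum_kw_k\operatorname{var}(Z_k) \tag{3}$$

*for all $Z_k\in H_k$. Then (3) holds for all square-integrable $Z_k$ that are measurable with respect to $H_k$.*

This is a version of the classical theorem on Gaussian maximal correlation (Kolmogorov and Rozanov 1960). See Guo and Zhang (2022) for several variables.

Let $H$ be the closed linear span of $X$. Let $P_x$ be the orthogonal projection onto the closed span of the variables $\ell(X)$ with $\ell$ a contrast supported in $W_x$.

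**Lemma 2.** *For all $u\in H$, $\int_{A_b}\|P_xu\|^2dx\le C\alpha_q(b)\|u\|^2$, where $C$ depends only on $D$.*

**Theorem 1.** *Consider model (1). The constants below depend only on $D$.*

*(a) For any design, let $G_x$ be any $q$-invariant statistic of the data in $W_x$ with $\operatorname{var}(G_x)\le1$. Then*

$$\operatorname{var}(\operatorname{ave}_xG_x)\le C\{\alpha_q(b)+b^d\}. \tag{4}$$

*(b) Let the errors be $N(0,\tau^2)$ for some $\tau\ge0$. Then there are a design and such statistics with $\operatorname{var}(\operatorname{ave}_xG_x)\ge c\,\alpha_q(b)$.*

*Remark 1.* In an expanding domain, a stationary Gaussian field is ergodic exactly when $F$ has no atoms (Maruyama 1949). Theorem 1 is an infill counterpart. A bounded domain resolves frequencies only to unit accuracy, so atoms are replaced by unit balls. The condition must hold uniformly over the filters that a small window can apply.

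*Remark 2.* Part (a) extends to nonstationary Gaussian fields. Suppose that the variance of each contrast supported in $D$ lies between $c_1$ and $c_2$ times its variance under a stationary reference field. Then (4) holds with the coefficient of the reference field and with $C$ multiplied by $c_2/c_1$. This covers every Gaussian field whose reproducing kernel Hilbert space on $D$ is a Sobolev space of order greater than $d/2$, with an equivalent norm.

### 3.2 Power-Law Spectra

Suppose that $F$ has a density $f$ with

$$c(1+|\omega|)^{-2\lambda}\le f(\omega)\le C(1+|\omega|)^{-2\lambda},\qquad \lambda=\nu+d/2,\quad \nu>0. \tag{5}$$

This holds for Matérn models of smoothness $\nu$, with or without geometric anisotropy. It holds with $\nu=1/2$ for the exponential model and for the spherical model in the plane.

**Theorem 2.** *Under (5), as $b\to0$,*

$$\alpha_q(b)\asymp\begin{cases}b^{\min\{d,\,2(q-\nu)\}},&q>\nu,\\ 1/\log(1/b),&q=\nu,\\ 1,&q<\nu.\end{cases}$$

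*Remark 3.* When $q\ge\nu+d/2$, the bound (4) is of order $b^d$. This is the order that would hold if disjoint windows were independent, and it requires no gaps between the windows.

*Remark 4.* For the squared exponential covariance, $\alpha_q(b)=1$ for all $q$ and $b$. Indeed, suppose that $u\in H$ is orthogonal to all contrasts in a cube. Then $s\mapsto\operatorname{cov}(u,X(s))$ is analytic, is a polynomial on the cube, and vanishes at infinity. Hence $u=0$, and these contrasts span $H$.

## 4. VALIDITY OF RESAMPLING

### 4.1 Window Subsampling

The following conditions transcribe those of Politis and Romano (1994). Here $J$ is a continuous distribution function.

- (L1) $a_n(T_n-\theta)$ converges in distribution to $J$.
- (L2) $\operatorname{ave}_xP\{a_{n,x}(T_{n,x}-\theta)\le t\}\to J(t)$ for every $t$.
- (L3) $\operatorname{ave}_x\min(1,a_{n,x}/a_n)\to0$ in probability.

They concern only marginal laws and rates, and say nothing about dependence between windows.

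**Theorem 3.** *Consider model (1), and let $b_n\to0$ at any rate.*

*(a) Suppose that $\alpha_q(b)\to0$ as $b\to0$. Take any designs and any estimators satisfying (L1)–(L3), with $T_{n,x}$ and $a_{n,x}$ both $q$-invariant. Then*

$$\sup_t|L_n(t)-J(t)|\to0\quad\text{in probability},$$

*and the coverage probability of Algorithm 1 tends to $1-p$.*

*(b) Suppose that $\alpha_q(b)\not\to0$, that $\mu=0$, and that the errors are $N(0,\tau^2)$ for some $\tau\ge0$. Then there are designs and $q$-invariant estimators satisfying (L1)–(L3), with $J$ standard normal, for which $\sup_t|L_n(t)-J(t)|$ does not tend to zero in probability.*

*In particular, under (5), window subsampling is consistent for all designs and all $q$-invariant estimators satisfying (L1)–(L3) if and only if $\nu\le q$.*

*Remark 5.* For the exponential model, the planar spherical model and Matérn models with $\nu\le1$, an intercept provides all the invariance needed. The estimator need not be smooth or asymptotically normal, and the model used to construct it need not be correct.

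### 4.2 Asymptotic Normality and the Block Bootstrap

For sums of local statistics, the limit law need not be assumed. We add a condition of slow oscillation to (5):

$$f(\omega')/f(\omega)\to1\quad\text{as }|\omega|\to\infty\text{ and }|\omega'-\omega|/|\omega|\to0. \tag{6}$$

It holds whenever $f(\omega)\sim c(\omega/|\omega|)|\omega|^{-2\lambda}$ with $c(\cdot)$ continuous and positive. In particular, it holds for the models listed after (5).

Let $h=h_n\to0$, fix $M\ge1$, and put $C_j=hj+(0,Mh)^d$ for $j\in\mathbb Z^d$. These cubes may overlap, and each may contain any number of sites.

**Lemma 3.** *Assume (5) and $q>\lambda$. Let $X=X'+X''$, where the summands are independent stationary Gaussian fields and $X''$ has spectral density $f''$. Let $Z_j$ be finitely many square-integrable functions, each depending on finitely many contrasts of $X$ in $C_j$. Then, for small $h$,*

$$\operatorname{var}\Big(E\Big[\sum_jZ_j\Big|X''\Big]\Big)\le C\sup_\omega\Big\{\frac{f''(\omega)}{f(\omega)}\min\big(1,|h\omega|^{2(q-\lambda)}\big)\Big\}\sum_j\operatorname{var}(Z_j).$$

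*The constant depends only on $M$, $q$, $d$, $\nu$ and the constants in (5).*

Lemma 4 is a simple finite-range decomposition, in the spirit of Brydges et al. (2004).

**Lemma 4.** *Assume (5) and (6), and fix $\epsilon\in(0,1/4)$ and $\delta>0$. There is an $R$ such that, for all small $h$, $X$ has the law of $X'+X''$ as in Lemma 3, with the following properties. The covariance of $X'$ vanishes at lags of length at least $Rh$. Also, $\epsilon f\le f''\le f$ everywhere, and $f''(\omega)\le3\epsilon f(\omega)$ for $|\omega|\ge\delta/h$.*

Choose $N\ge ch^{-d}$ indices $j$ with $C_j\subset D$, and let $G_j$ be a statistic of the data in $C_j$. Put

$$U=\sum_jG_j,\qquad \bar G=U/N,\qquad V=\operatorname{var}(U).$$

Partition $\mathbb Z^d$ into cubic blocks $\mathcal B_l$ of side $K=K_n$. Sums over a block run over the chosen indices in it. Define

$$\hat B_l=\sum_{j\in\mathcal B_l}(G_j-\bar G),\qquad \hat V=\sum_l\hat B_l^2,\qquad U^*=\sum_l\zeta_l\hat B_l ,$$

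where the $\zeta_l$ are standard normal, independent of each other and of the data. This is a blockwise wild bootstrap (compare Shao 2011).

**Theorem 4.** *Assume (1), (5), (6) and $q>\nu+d/2$. For any designs, let the $G_j$ be $q$-invariant, with $E(G_j-EG_j)^4\le C$ and $V\ge cN$.*

*(a) $(U-EU)/\sqrt V$ converges in distribution to $N(0,1)$.*

*(b) Suppose also that $K\to\infty$, $Kh\to0$, and*

$$\sum_l\Big\{\sum_{j\in\mathcal B_l}(EG_j-E\bar G)\Big\}^2=o(N). \tag{7}$$

*Then $\hat V/V\to1$ and $\sup_t|P(U^*\le t\mid Y)-P(U-EU\le t)|\to0$, both in probability.*

*Remark 6.* Condition (7) holds whenever the $G_j$ have a common mean, as for unbiased estimating functions. The $G_j$ need only be measurable. They may involve ranks, medians or local optimization, and they may change with $j$ and $n$.

## 5. EXAMPLES

### 5.1 Restricted Likelihood

Let $X$ be Matérn with variance $\sigma^2$, range $\phi$ and known smoothness $\nu\le q$, in dimension $d\le3$. Suppose that there is no nugget and that $\mu$ is a polynomial of degree less than $q$. Put $\eta=\sigma^2/\phi^{2\nu}$.

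For a set $S$ of sites, let $z$ be a basis of the contrasts of the data on $S$, and let $k$ be its length. Let $\Sigma$ be the covariance matrix of $z$ when $\eta=1$ and the range has a fixed working value. The restricted likelihood estimator is $T(S)=z^T\Sigma^{-1}z/k$, with $T(S)=0$ if $k=0$.

The true law is equivalent on $D$ to the working law with the true $\eta$ (Zhang 2004). By the Feldman–Hájek theorem, the whitened difference of the two covariances is a Hilbert–Schmidt operator. Call its singular values $\beta_1\ge\beta_2\ge\cdots$. Then

$$kT(S)/\eta=\sum_{i\le k}(1+\beta_i')Z_i^2,\qquad |\beta_i'|\le\beta_i,$$

with independent standard normal $Z_i$. Since $\sum_{i\le k}\beta_i=o(\sqrt k)$, the root $\sqrt k\,(T(S)-\eta)$ tends to $N(0,2\eta^2)$ as $k\to\infty$, uniformly in $S$.

Take $\sqrt k$ as the normalizing factor. With $n$ sites, the average number per window is at most $nb^d/|A_b|$, which gives (L3). Thus Theorem 3(a) applies whenever, for each fixed $r$, the fraction of windows with at most $r$ sites tends to zero.

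### 5.2 Simple Random Subsamples

Liang et al. (2013) draw subsamples at random from all the sites, as in the $m$ out of $n$ bootstrap. This does not recover the sampling distribution of the estimator just considered.

**Theorem 5.** *In Section 5.1, let $D=(0,1)^d$, $\nu<1$ and $q=1$, and let the working range be the true one. Let the $n$ sites be independent and uniform, and independent of $X$. Suppose that $m\to\infty$ and $m/n\to0$. Then the empirical distribution of $\sqrt{m-1}\,(T(S)-T_n)$ over the $m$-subsets $S$ does not converge in probability to $N(0,2\eta^2)$.*

*Remark 7.* Random subsamples renew the sites, but they all see the same realization of the field. For this reason we do not use Lemma 1 of Liang et al. (2013), a law of large numbers for $U$-statistics of fixed order, which fails as stated. With $m=1$, the identity kernel and uniform sites, the limit is the random variable $|D|^{-1}\int_DX$.

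### 5.3 A Mean Log-Likelihood With Local Subsamples

Assume (5), (6) and $q>\lambda$. Let the sites form a grid of spacing $h$, with no nugget and a polynomial mean of degree less than $q$. Fix a pattern of $m$ grid sites that supports $k\ge1$ independent contrasts. Let $z_j$ be the vector of these contrasts on the $j$th translate of the pattern.

Take the working covariance of $z_j$ to be $\eta h^{2\nu}\Sigma_0$, for any fixed positive definite $\Sigma_0$. The mean restricted log-likelihood of the subsamples is maximized at $\hat\eta=\bar G$, where

$$G_j=h^{-2\nu}z_j^T\Sigma_0^{-1}z_j/k .$$

By (5), every fixed nonzero contrast on the pattern has variance of order $h^{2\nu}$. So the $G_j$ have bounded fourth moments and variances bounded below. They have a common mean by stationarity, and their covariances are nonnegative because they are positive definite quadratic forms in Gaussian vectors.

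Theorem 4 therefore gives asymptotic normality with $m$ fixed, together with valid bootstrap intervals for the pseudo-true scale $E\hat\eta$. This holds even when $\Sigma_0$ is wrong, for example because it ignores anisotropy.

## 6. DISCUSSION

In a fixed domain, dependence between distant sites persists, but local contrasts can still be averaged. For stationary Gaussian fields and invariant statistics, the coefficient (2) says exactly when this is possible. The results also bear on the choice between simple random and stratified subsamples raised by Liang et al. (2013). For estimating a sampling distribution, this choice can decide consistency.

The theory has three main limits. The field must be Gaussian and enter additively, so models for counts are not covered. Theorem 3 assumes a common limit law, as the classical subsampling theorem does, and its negative part concerns specially constructed estimators and designs. Finally, we have not studied the best window size or finite-sample performance.

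## APPENDIX

We identify the complexification of $H$ with $L^2(F)$ through $X(s)\leftrightarrow e^{i\omega\cdot s}$. Translation by $x$ is then the operator $S_x$ of multiplication by $e^{i\omega\cdot x}$, and $P_x=S_xP_0S_x^*$. Let $(e_r)$ be an orthonormal basis of the range of $P_0$ consisting of transforms of contrasts.

### Proof of Lemma 1

Let $Q_k$ be the projection onto $H_k$. By taking adjoints, the hypothesis is equivalent to

$$\sum_kw_k\|Q_ku\|^2\le\Lambda\|u\|^2\qquad(u\in H''). \tag{A.1}$$

Let $G$ be centered, square-integrable and $H''$-measurable. Identify its component in the $p$th Wiener chaos isometrically with a tensor $g_p\in(H'')^{\otimes p}$. Conditional expectation given $H_k$ acts on this chaos as $Q_k^{\otimes p}$ (Janson 1997, chap. 4). By (A.1),

$$\sum_kw_k\|Q_k^{\otimes p}g_p\|^2\le\sum_kw_k\|(Q_k\otimes I)g_p\|^2\le\Lambda\|g_p\|^2 .$$

Summing over $p\ge1$ gives $\sum_kw_k\|E[G|H_k]\|^2\le\Lambda\|G\|^2$.

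Now center the $Z_k$ and take $G=E[\sum_kw_kZ_k|H'']$. Then

$$\|G\|^2=\sum_kw_k\langle Z_k,E[G|H_k]\rangle\le\Big(\sum_kw_k\|Z_k\|^2\Big)^{1/2}\Lambda^{1/2}\|G\|,$$

which is (3). ∎

### Proof of Lemma 2

Partition the frequency space into cubes $\Omega_i$ of diameter one. Splitting a complex contrast into its real and imaginary parts, (2) gives

$$\|P_01_{\Omega_i}\|^2=\|1_{\Omega_i}P_0\|^2\le2\alpha_q(b).$$

Choose an integrable $\Psi\ge0$ with $\Psi\ge1$ on $\bar D$ and with Fourier transform supported in the unit ball. A multiple of the squared modulus of a dilated band-limited Schwartz function will do.

By density, we may assume that only finitely many of the functions $u_i=1_{\Omega_i}u$ are nonzero. The function $x\mapsto\langle S_x^*u_i,e_r\rangle$ is the Fourier transform of a finite measure carried by $\Omega_i$. Summing over $r$, we obtain

$$\int\Psi(x)\langle P_0S_x^*u_i,P_0S_x^*u_{i'}\rangle\,dx=0\quad\text{if }\operatorname{dist}(\Omega_i,\Omega_{i'})>1 .$$

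Each cube lies within distance one of boundedly many others, and $S_x^*u_i$ is supported in $\Omega_i$. Since $A_b\subset\bar D$,

$$\int_{A_b}\|P_xu\|^2dx\le C\sum_i\int\Psi(x)\|P_0S_x^*u_i\|^2dx\le C\alpha_q(b)\sum_i\|u_i\|^2 .\qquad∎$$

### Proof of Theorem 1

(a) The variables $G_x-E[G_x|X]$ are uncorrelated for disjoint windows, and they are uncorrelated with every function of $X$. Their average therefore contributes at most $(2b)^d/|A_b|$ to the variance.

Partition $A_b$ into finitely many measurable sets $A^{(k)}$ on which the set of sites in $W_x$ is constant, and discard the null ones. Put $w_k=|A^{(k)}|$, and let $H_k$ be the space of contrasts of $X$ on the corresponding sites. For $Z_k\in H_k$ and $u=\sum_kw_kZ_k$, Lemma 2 gives

$$\|u\|^2=\sum_k\int_{A^{(k)}}\langle Z_k,P_xu\rangle dx\le\Big(\sum_kw_k\|Z_k\|^2\Big)^{1/2}\{C\alpha_q(b)\}^{1/2}\|u\|.$$

Thus (3) holds with $H''=H$ and $\Lambda=C\alpha_q(b)$.

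For $x\in A^{(k)}$, the variable $E[G_x|X]$ is a $q$-invariant function of the values of $X$ at the sites in $W_x$. Hence it is $H_k$-measurable. Apply Lemma 1 with $Z_k=w_k^{-1}\int_{A^{(k)}}E[G_x|X]dx$, whose variance is at most one. This gives

$$\operatorname{var}(\operatorname{ave}_xE[G_x|X])\le C\alpha_q(b)/|A_b|,$$

and (4) follows. In the setting of Remark 2, the linear inequality transfers from the reference field with the factor $c_2/c_1$, and the rest of the argument is unchanged.

(b) We may assume that $\alpha_q(b)>0$. Choose a contrast $\ell$ in $(0,b)^d$ of unit variance such that $|\hat\ell|^2F$ gives mass at least $\alpha_q(b)/2$ to a unit ball. By covering, some ball of radius $(1+\sup_{x\in D}|x|)^{-1}$ has mass at least $c\,\alpha_q(b)$. Call its center $\omega_1$.

For $\omega$ in this ball, $|\operatorname{ave}_xe^{i(\omega-\omega_1)\cdot x}|\ge\cos1$. So $Z(x)=\ell(X(x+\cdot))$ satisfies

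$$E\big|\operatorname{ave}_xe^{-i\omega_1\cdot x}Z(x)\big|^2\ge c\,\alpha_q(b). \tag{A.2}$$

We now approximate $Z(x)$ by a statistic.

1. Replace $\ell$ by the average of many slightly shifted copies with disjoint supports. By mean-square continuity, this changes $Z$ arbitrarily little. It also makes the sum of the squared coefficients arbitrarily small.
2. Replace $x$ by the nearest point $[x]$ of a fine lattice. Since the cube is open, $[x]+\operatorname{supp}\ell\subset W_x$ if the lattice is fine enough. Take the union of these sets as the design.
3. Apply the translated contrast to $Y-\mu$, and rescale it to unit variance.

The result $\tilde Z(x)$ is a standard normal $q$-invariant statistic of the data in $W_x$. It is arbitrarily close to $Z(x)$ in mean square, uniformly in $x$. Hence it satisfies (A.2) with a smaller $c$. One of $\cos(\omega_1\cdot x)\tilde Z(x)$ and $\sin(\omega_1\cdot x)\tilde Z(x)$ is the required $G_x$. ∎

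### Proof of Theorem 2

Let $\kappa_b(\omega)$ be the supremum of $|\hat\ell(\omega)|^2/\int|\hat\ell|^2f$ over nonzero complex contrasts in $(0,b)^d$. Then

$$\alpha_q(b)\le C\sup_\omega f(\omega)\kappa_b(\omega).$$

Write $\|\psi\|_\lambda^2=\int(1+|v|)^{2\lambda}|\hat\psi(v)|^2dv$. By (5) and the Cauchy–Schwarz inequality, $|\ell(\psi)|^2\le C\|\psi\|_\lambda^2\int|\hat\ell|^2f$. Hence $\kappa_b(\omega)\le C\|\psi\|_\lambda^2$ for any $\psi$ that equals $e^{i\omega\cdot s}$ on the cube, up to a polynomial of degree less than $q$.

*Upper bound for $q>\nu$.* Fix $\chi\in C_c^\infty$ with $\chi=1$ on $[0,1]^d$. Scaling gives $\|g(\cdot/b)\|_\lambda^2\le b^{-2\nu}\|g\|_\lambda^2$.

If $|b\omega|>1$, take $g(s)=\chi(s)e^{ib\omega\cdot s}$, for which $\|g\|_\lambda\le C|b\omega|^\lambda$. If $|b\omega|\le1$, first subtract from the exponential its Taylor polynomial of degree $q-1$, so that $\|g\|_\lambda\le C|b\omega|^q$. With $\psi=g(\cdot/b)$, we get

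$$\kappa_b(\omega)\le\begin{cases}Cb^{-2\nu}|b\omega|^{2q},&|b\omega|\le1,\\ Cb^d|\omega|^{2\lambda},&|b\omega|>1.\end{cases} \tag{A.3}$$

Multiplying by $f$ gives the bound $C\max\{b^d,b^{2(q-\nu)}\}$.

*Upper bound for $q=\nu$.* Only the range $|b\omega|\le1$ needs a further argument. Expand the exponential to one more order. The remainder contributes at most $Cf(\omega)b^{-2\nu}|b\omega|^{2q+2}\le Cb^{\min(2,d)}$ to $f\kappa_b$.

The term of degree $q$ is a constant times $|\omega|^q\pi(s)$, where $\pi(s)=(\omega\cdot s)^q/|\omega|^q$. For $r=2^ib$ with $0\le i<I=\lfloor\log_2(1/b)\rfloor$, the function $g_r=\pi\,\chi(\cdot/r)$ equals $\pi$ on the cube. Since $q+d-\lambda=d/2$,

$$(1+|v|)^\lambda|\hat g_r(v)|\le Cr^{d/2}(1+r|v|)^{-d-1}.$$

Therefore $|\langle g_r,g_{r'}\rangle_\lambda|\le C(r'/r)^{d/2}$ for $r'\le r$, and the average of the $I$ functions $g_r$ has squared norm at most $C/I$. This term contributes at most $Cf(\omega)|\omega|^{2q}/I\le C/\log(1/b)$.

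For $q<\nu$, the upper bound $\alpha_q(b)\le1$ is trivial.

*Lower bounds.* Take the $q$th difference with step $t=b/(q+2)$ in the first coordinate. If $\omega^{(1)}$ denotes the first coordinate of $\omega$, then $|\hat\ell(\omega)|^2=|2\sin(t\omega^{(1)}/2)|^{2q}$. By (5), the variance is

- $O(t^{2\nu})$ if $q>\nu$,
- $O(t^{2q}\log(1/t))$ if $q=\nu$,
- $O(t^{2q})$ if $q<\nu$.

The unit ball at the origin has mass at least $ct^{2q}$. The unit ball at $(1/t,0,\dots,0)$ has mass at least $ct^{2\nu+d}$. Taking ratios completes the proof. ∎

### Proof of Theorem 3

(a) Put $L_n^0(t)=\operatorname{ave}_x1\{a_{n,x}(T_{n,x}-\theta)\le t\}$. Its mean tends to $J(t)$ by (L2). Its variance tends to zero by Theorem 1(a), because the indicators are $q$-invariant.

For $\epsilon>0$, let $\Delta_n=\operatorname{ave}_x1\{a_{n,x}|T_n-\theta|>\epsilon\}$. By (L1) and (L3), $\Delta_n\to0$ in probability. Moreover,

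$$L_n^0(t-\epsilon)-\Delta_n\le L_n(t)\le L_n^0(t+\epsilon)+\Delta_n .$$

Since $J$ is continuous, $L_n(t)\to J(t)$ in probability for each $t$, and monotonicity makes the convergence uniform.

If $J(t_-)<p<J(t_+)$, then $t_-\le c_n(p)\le t_+$ with probability tending to one. Together with (L1), this gives $P\{a_n(T_n-\theta)\le c_n(p)\}\to p$ for each $p\in(0,1)$. The same holds with strict inequality, and the coverage statement follows.

(b) By monotonicity, $\alpha_q(b)\ge\alpha_0>0$ for all $b$. Let $\tilde Z_n(x)$ be the statistics constructed in the proof of Theorem 1(b) for $b=b_n$, and fix $x_n\in A_{b_n}$. Take

$$\theta=0,\quad T_{n,x}=\tilde Z_n(x)/\sqrt n,\quad a_{n,x}=\sqrt n,\quad T_n=\tilde Z_n(x_n)/n,\quad a_n=n .$$

Conditions (L1)–(L3) hold with $J$ standard normal.

Let $\rho_n(x,y)$ be the covariance function of $\tilde Z_n$. By the Cauchy–Schwarz inequality and (A.2),

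$$\begin{aligned}\operatorname{var}(\operatorname{ave}_x\tilde Z_n(x)^2)&=2\operatorname{ave}_x\operatorname{ave}_y\rho_n(x,y)^2\\&\ge2\big|\operatorname{ave}_x\operatorname{ave}_ye^{-i\omega_1\cdot(x-y)}\rho_n(x,y)\big|^2\ge c\,\alpha_0^2 .\end{aligned}$$

Suppose that $L_n\to J$ in probability. Then so does $L_n^0$. For each $B>0$, the bounded variable $\operatorname{ave}_x\min\{\tilde Z_n(x)^2,B\}$ then has variance tending to zero. By Jensen's inequality, the part removed by truncation has second moment at most $E(Z^2-B)_+^2$, where $Z$ is standard normal. Letting $B\to\infty$ contradicts the preceding display.

The last assertion of the theorem follows from Theorem 2. ∎

### Proof of Lemma 3

Put $b=(M+1)h$. Then $C_j\subset W_x$ for all $x\in hj-(0,h)^d$. These sets of $x$ are disjoint and have volume $h^d$.

Represent an element of the Gaussian space of $X''$ by $u\in L^2(f'')$. Its projection onto the space of $X$ is $v=uf''/f\in L^2(f)$. Let $Q_j$ project onto the contrasts of $X$ in $C_j$. By Plancherel's theorem,

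$$\sum_j\|Q_jv\|^2\le h^{-d}\int_{\mathbb R^d}\|P_xv\|^2dx=(2\pi)^dh^{-d}\int|v|^2f^2\sum_r|e_r|^2\,d\omega .$$

Now $\sum_r|e_r|^2\le\kappa_b$. By (A.3),

$$h^{-d}f(\omega)\kappa_b(\omega)\le C\min(1,|h\omega|^{2(q-\lambda)}).$$

Also, $|v|^2f=|u|^2f''\cdot(f''/f)$. This proves (A.1) with unit weights and the asserted constant, and Lemma 1 applies. ∎

### Proof of Lemma 4

Let $\varrho$ be an even Schwartz probability density whose Fourier transform is supported in the unit ball. Put

$$f_1=f\,1\{|\omega|\ge\delta/(2h)\},\qquad g(\omega)=\int f_1(\omega-v/(Rh))\,\varrho(v)\,dv .$$

The covariance with spectral density $g$ vanishes at lags of length at least $Rh$. If $R\delta\ge2$, then (5) gives

$$f_1(\omega-v/(Rh))\le C(1+|v|)^{2\lambda}f(\omega)\quad\text{for all }\omega,v .$$

Let $R\to\infty$ and $h\to0$, and distinguish two ranges.

- On $|\omega|\ge\delta/(4h)$, (6) gives $f(\omega-v/(Rh))/f(\omega)\to1$ uniformly in $\omega$, for each $v$. By dominated convergence, eventually $g\le(1+\epsilon)f$ on this range, and $g\ge(1-\epsilon)f$ on $|\omega|\ge\delta/h$.
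- On $|\omega|<\delta/(4h)$, only $|v|\ge R\delta/4$ contributes to the integral. So $g/f\to0$ uniformly.

Give $X'$ the spectral density $f'=(1-2\epsilon)g$. Then $f'\le(1-\epsilon)f$ everywhere, and $f'\ge(1-3\epsilon)f$ on $|\omega|\ge\delta/h$. Put $f''=f-f'$. ∎

### Proof of Theorem 4

Fix a small $\epsilon$, and apply Lemma 4 with $\delta^{2(q-\lambda)}=\epsilon$. Constants written $C_\epsilon$ may depend on $\epsilon$, and those written $C$ do not. Decompose

$$G_j-EG_j=\tilde G_j+G_j'',\qquad G_j''=E[G_j|X'']-EG_j .$$

Apply Lemma 3 to $Z_j=E[G_j|X]$. For every set $\mathcal I$ of chosen indices, it gives

$$E\Big(\sum_{j\in\mathcal I}G_j''\Big)^2\le C\epsilon|\mathcal I| . \tag{A.4}$$

Given $X''$, the $\tilde G_j$ are centered. Two families of them are conditionally independent if their index sets are more than $R'=\lceil R+M\rceil$ apart in the maximum norm.

*The conditional variance.* Let $c_{jk}=\operatorname{cov}(G_j,G_k|X'')$, $\Gamma_j=\sum_kc_{jk}$ and $s^2=\sum_j\Gamma_j=\operatorname{var}(U|X'')$. Each $\Gamma_j$ is a function of contrasts of $X''$ in a cube of side $(M+2R')h$, and $E\Gamma_j^2\le C_\epsilon$.

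Since $\epsilon f\le f''\le f$, the field $X''$ itself satisfies (5). Lemma 3, applied to that field with the trivial decomposition and the larger cubes, gives $\operatorname{var}(s^2)\le C_\epsilon N$. Also $Es^2=V-E(\sum_jG_j'')^2$. By (A.4) and $V\ge cN$,

$$|s^2/V-1|\le C\epsilon+o_p(1). \tag{A.5}$$

Since $Es^2\le C_\epsilon N$, we also have $V=O(N)$.

(a) We use the following bound from Ross (2011, sec. 3). Let centered variables $\xi_j$ have a dependency graph of bounded degree, and let their sum have variance $s^2$. Then the Wasserstein distance between $\sum_j\xi_j/s$ and $N(0,1)$ is at most

$$s^{-3}\sum_jE|\xi_j|^3+s^{-2}\Big(\sum_jE\xi_j^4\Big)^{1/2},$$

times a constant that depends only on the degree.

Apply this to the $\tilde G_j$ conditionally on $X''$. The sums of conditional moments are $O_p(N)$, so by (A.5) the bound is $O_p(N^{-1/2})$. Hence $\sum_j\tilde G_j/s$ is asymptotically standard normal. By (A.4), $\sum_jG_j''/\sqrt V$ has variance at most $C\epsilon$. Use (A.5) and let $\epsilon\to0$ to obtain (a).

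(b) Let $\tilde B_l$ and $B_l''$ be the block sums of $\tilde G_j$ and $G_j''$. Let $N_l\le K^d$ be the number of their terms. Note that $K^d=o(N)$.

The difference $s^2-E[\sum_l\tilde B_l^2|X'']$ is the sum of $c_{jk}$ over pairs in different blocks. At most $C_\epsilon h^{-d}/K$ such pairs are within distance $R'$. So the difference is $o_p(N)$.

In the expansion of $E\tilde B_l^4$, a term vanishes if one index is more than $R'$ away from the other three. At most $C_\epsilon N_l^2$ terms remain, and each is bounded by Hölder's inequality. Once $K>R'$, nonadjacent blocks are conditionally independent. Therefore

$$E\operatorname{var}\Big(\sum_l\tilde B_l^2\Big|X''\Big)\le3^d\sum_lE\tilde B_l^4\le C_\epsilon K^dN=o(N^2).$$

It follows that $\sum_l\tilde B_l^2=s^2+o_p(N)$.

Finally,

$$\hat B_l-\tilde B_l=B_l''+\sum_{j\in\mathcal B_l}(EG_j-E\bar G)-N_l(\bar G-E\bar G).$$

We bound the sum over $l$ of the squares of each term on the right.

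- For the first term, the expectation is at most $C\epsilon N$, by (A.4).
- For the second, the sum is $o(N)$, by (7).
- For the third, the sum is at most $K^dN(\bar G-E\bar G)^2=O_p(K^d)=o_p(N)$.

Apply the triangle inequality in $\ell^2$, use (A.5), and let $\epsilon\to0$. This gives $\hat V/V\to1$ in probability. The conditional law of $U^*$ is $N(0,\hat V)$, so the last assertion follows from (a). ∎

### Proof of Theorem 5

Work in the Gaussian space generated by $X$ on $D$. Let $\Pi_S$ be the projection onto the contrasts on $S$, which has rank $m-1$. Let $\Pi_S^+$ be the projection onto all linear combinations of the field on $S$, which has rank $m$. Put $\bar\Pi=E\Pi_S$, the average over $m$ independent uniform sites.

Let $M_n$ be the mean of $\sqrt{m-1}\,(T(S)-\eta)$ over all $m$-subsets. The variable $(m-1)T(S)/\eta$ is the Gaussian quadratic form associated with $\Pi_S$. Hence

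$$\operatorname{var}(M_n)\ge\operatorname{var}(E[M_n|X])=\frac{2\eta^2\|\bar\Pi\|_{\rm HS}^2}{m-1}. \tag{A.6}$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance operator on $L^2(D)$, and let $\xi_j$ be the standardized Karhunen–Loève coefficients. For the Matérn covariance on a cube, $\gamma_j\asymp j^{-1-2\nu/d}$ (Widom 1963).

Since $\nu<1$, we have $E\{X(s)-X(s')\}^2\le C|s-s'|^{2\nu}$. Predicting from the nearest site gives

$$\begin{aligned}E\sum_j\gamma_j\|(I-\Pi_S^+)\xi_j\|^2&=E\int_D\|(I-\Pi_S^+)X(s)\|^2ds\\&\le C\,E\int_D\operatorname{dist}(s,S)^{2\nu}ds\le Cm^{-2\nu/d}.\end{aligned}$$

Take $r=\lfloor\delta m\rfloor$ with $\delta$ small and fixed. Then

$$\sum_{j\le r}E\|(I-\Pi_S^+)\xi_j\|^2\le C\delta^{2\nu/d}r\le r/2 .$$

As $\Pi_S^+-\Pi_S$ is a projection of rank one, $\sum_{j\le r}\langle\xi_j,\bar\Pi\xi_j\rangle\ge r/2-1$. Thus $\|\bar\Pi\|_{\rm HS}^2\ge(r/2-1)^2/r\ge cm$ for large $m$. By (A.6), $\operatorname{var}(M_n)$ is bounded away from zero.

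Suppose that the empirical distribution in the theorem converged in probability to $N(0,2\eta^2)$. Since $\sqrt m\,(T_n-\eta)\to0$ in probability, the same would hold with $T_n$ replaced by $\eta$. The roots $\sqrt{m-1}\,(T(S)-\eta)$ are normalized chi-squared variables, so their fourth moments are bounded. Truncation then gives $M_n\to0$ in probability, and Jensen's inequality gives $EM_n^4\le C$. Hence $\operatorname{var}(M_n)\to0$, a contradiction. ∎

## REFERENCES

Arcones, M. A. (1994), "Limit Theorems for Nonlinear Functionals of a Stationary Gaussian Sequence of Vectors," *The Annals of Probability*, 22, 2242–2274.

Bai, S., and Taqqu, M. S. (2017), "On the Validity of Resampling Methods Under Long Memory," *The Annals of Statistics*, 45, 2365–2399.

Bardet, J.-M., and Surgailis, D. (2013), "Moment Bounds and Central Limit Theorems for Gaussian Subordinated Arrays," *Journal of Multivariate Analysis*, 114, 457–473.

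Bennedsen, M., Hounyo, U., Lunde, A., and Pakkanen, M. S. (2019), "The Local Fractional Bootstrap," *Scandinavian Journal of Statistics*, 46, 329–359.

Bera, S., Nordman, D. J., and Bandyopadhyay, S. (2025), "Frequency Domain Resampling for Gridded Spatial Data," arXiv:2504.19337.

Brydges, D. C., Guadagni, G., and Mitter, P. K. (2004), "Finite Range Decomposition of Gaussian Processes," *Journal of Statistical Physics*, 115, 415–449.

Castruccio, S. (2026a), "A General Framework for Identifiability and Estimation of Microergodic Parameters: The Matérn Model and Beyond," arXiv:2612.10006.

——— (2026b), "Efficient Estimation for Gaussian Fields Under Infill Asymptotics: A Unified Theory," arXiv:2612.19977.

Chan, G., and Wood, A. T. A. (2000), "Increment-Based Estimators of Fractal Dimension for Two-Dimensional Surface Data," *Statistica Sinica*, 10, 343–376.

Christensen, K., Podolskij, M., Thamrongrat, N., and Veliyev, B. (2017), "Inference From High-Frequency Data: A Subsampling Approach," *Journal of Econometrics*, 197, 245–272.

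Guo, Z., and Zhang, C.-H. (2022), "Extreme Eigenvalues of Nonlinear Correlation Matrices With Applications to Additive Models," *Stochastic Processes and Their Applications*, 150, 1037–1058.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge: Cambridge University Press.

Kolmogorov, A. N., and Rozanov, Y. A. (1960), "On Strong Mixing Conditions for Stationary Gaussian Processes," *Theory of Probability and Its Applications*, 5, 204–208.

Lahiri, S. N. (1996), "On Inconsistency of Estimators Based on Spatial Data Under Infill Asymptotics," *Sankhyā*, Series A, 58, 403–417.

——— (2003), *Resampling Methods for Dependent Data*, New York: Springer.

Lahiri, S. N., and Zhu, J. (2006), "Resampling Methods for Spatial Regression Models Under a Class of Stochastic Designs," *The Annals of Statistics*, 34, 1774–1813.

Liang, F., Cheng, Y., Song, Q., Park, J., and Yang, P. (2013), "A Resampling-Based Stochastic Approximation Method for Analysis of Large Geostatistical Data," *Journal of the American Statistical Association*, 108, 325–339.

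Loh, J. M., and Stein, M. L. (2008), "Spatial Bootstrap With Increasing Observations in a Fixed Domain," *Statistica Sinica*, 18, 667–688.

Maruyama, G. (1949), "The Harmonic Analysis of Stationary Stochastic Processes," *Memoirs of the Faculty of Science, Kyushu University*, Series A, 4, 45–106.

Matheron, G. (1973), "The Intrinsic Random Functions and Their Applications," *Advances in Applied Probability*, 5, 439–468.

Politis, D. N., and Romano, J. P. (1994), "Large Sample Confidence Regions Based on Subsamples Under Minimal Assumptions," *The Annals of Statistics*, 22, 2031–2050.

Ross, N. (2011), "Fundamentals of Stein's Method," *Probability Surveys*, 8, 210–293.

Shao, X. (2011), "A Bootstrap-Assisted Spectral Test of White Noise Under Unknown Dependence," *Journal of Econometrics*, 162, 213–224.

Sherman, M., and Carlstein, E. (1994), "Nonparametric Estimation of the Moments of a General Statistic Computed From Spatial Data," *Journal of the American Statistical Association*, 89, 496–500.

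Simas, A. B., and Wallin, J. (2026), "Local Asymptotic Normality for Spectral-Tail Likelihoods Under Fixed-Domain Sampling," arXiv:2610.09105.

Wang, D., and Loh, W.-L. (2011), "On Fixed-Domain Asymptotics and Covariance Tapering in Gaussian Random Field Models," *Electronic Journal of Statistics*, 5, 238–269.

Widom, H. (1963), "Asymptotic Behavior of the Eigenvalues of Certain Integral Equations," *Transactions of the American Mathematical Society*, 109, 278–295.

Zhang, H. (2004), "Inconsistent Estimation and Asymptotically Equal Interpolations in Model-Based Geostatistics," *Journal of the American Statistical Association*, 99, 250–261.
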